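# The Data Complexity of MPE and MAP in Description Logic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the data complexity of most probable explanations (MPE) for every fixed Bayesian network specified in the description logic ALC with role conjunction, without inverse roles and with root probabilities in $(0,1)$. The problem is in P or NP-complete, according to a decidable criterion. A second decidable criterion separates the networks where maximum a posteriori (MAP) inference is in P from those where it is #P-hard.

We also show that, if learning parity with noise is hard, inference remains hard on findings drawn from the model itself. Under this assumption, for every fixed prior and link probability in $(0,1)$, there are two-layer Noisy-OR networks of bounded degree whose findings almost determine a disease that no efficient algorithm predicts much better than its prior does.

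## 1 Introduction

Given a relational Bayesian network, can we tell whether its most probable explanations stay easy to find as the data grow? Mauá, de Campos and Cozman [17] studied this question one language at a time. They proved that MPE is polynomial for every fixed network in the language DLDiet and NP-complete for some fixed network in EL, and they identified disjunction as the cause of hardness. But a modeler works with one network, and a hard member of a language says little about the others. Even the probabilities matter. Their hard network is

$$\mathsf t(x)\Leftrightarrow \exists y\ \mathsf r(x,y)\wedge \mathsf s(y). \tag{1}$$

We will see that its MPE problem is polynomial when $\mathbb P(\mathsf s)\ge 1/2\ge \mathbb P(\mathsf r)$, and NP-complete for all other probabilities in $(0,1)$.

We answer the question for every network, with probabilities in $(0,1)$, in a language that contains DLDiet, EL and Noisy-OR gates. These networks are of three kinds, and an algorithm can tell which kind it has been given.

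A second question concerns the evidence. The reductions behind such results typically condition on events of exponentially small probability, whereas a diagnostic network such as QMR-DT [18] is meant for findings that patients actually present. One might hope that bounded degree and constant parameters make such findings easy to interpret. Assuming that learning parity with noise is hard, we show that this hope fails for every prior and every positive link probability, once the degree bound is a large enough constant. For plain disjunctions the hard task is to estimate a posterior probability. For noisy ones it is already hard to predict a single disease.

Section 2 gives definitions. Section 3 contains the classification, Section 4 treats typical evidence, and Section 5 lists open questions.

## 2 MPE and MAP, parameterized by network

We use the specification scheme of [17]. A network has unary and binary root relations, the latter called *roles*. Each root relation has a rational probability in $(0,1)$, and the ground roots are independent. Every other relation is unary and has a definition $\mathsf t(x)\Leftrightarrow\phi(x)$. The definitions are acyclic. Formulas are built from unary atoms and *true* by negation, conjunction and

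$$\exists y\ \mathsf r_1(x,y)\wedge\dots\wedge\mathsf r_k(x,y)\wedge\psi(y),\qquad k\ge1 .$$

Nesting is arbitrary, and subformulas need not be nodes of the network. We call this language $\mathsf{ALC}^{\cap}$. All relational networks below are specified in it.

For a fixed network $\mathbb B$, the problem $\mathsf{DMAP}(\mathbb B)$ is:

> **Input:** A domain listed explicitly, evidence $\mathbf E$ on any ground atoms, a set $\mathbf M$ of other ground atoms, and a rational $q$.
> **Question:** Is $\max_{\mathbf m}\mathbb P(\mathbf M=\mathbf m,\mathbf E)>q$?

In $\mathsf{DMPE}(\mathbb B)$, the set $\mathbf M$ contains all unobserved atoms. A *world* is an assignment to the ground roots, and an *explanation* is a world that satisfies the evidence. The *cost* of an assignment to roots is the negative logarithm of its probability. Algorithms compare costs by multiplying rationals.

Our criteria depend on what one individual can reveal to another. Expand all definitions. In a given world, let $h(x)$ list the unary roots at $x$, let $e(x,y)$ be the set of roles true of $(x,y)$, and let $\sigma(x)$ be the set of existential subformulas true at $x$. Every unary relation at $x$ is a function of $(h(x),\sigma(x))$, and

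$$\sigma(x)=\bigcup_y g\big(e(x,y),h(y),\sigma(y)\big) \tag{2}$$

for a fixed function $g$. This function is monotone in its first argument and empty when that argument is empty. Iterating (2) from any starting point reaches the true $\sigma$, because round $j$ settles the subformulas of quantifier depth $j$.

Let $\Sigma$ be the smallest family that contains $\emptyset$ and is closed under union and $g$. It contains every $\sigma(x)$ of every world. Conversely, each member of $\Sigma$ occurs at the root of a finite tree-shaped world, with any desired $h$.

A *test* is a function $\Sigma\to\{0,1\}$ obtained by composing maps $\sigma\mapsto\sigma\cup\rho$, with $\rho\in\Sigma$, and maps $\sigma\mapsto g(e,h,\sigma)$, and then evaluating a unary relation at $(h',\sigma)$ for some $h'$. Identify members of $\Sigma$ on which all tests agree. The quotient $L$ is a finite, computable semilattice, with join $\vee$ and order $\le$. The function $g$ and the unary relations are well defined on $L$. Equation (2) still has a unique solution over $L$, since iteration commutes with the quotient map.

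The *signal* of $y$ is the vector with coordinates

$$\mathrm{sig}_e(y)=g(e,h(y),\sigma(y))\in L,$$

one for each set $e$ of roles. The *profile* of a world lists the signals of all individuals. Signals and profiles are ordered coordinatewise.

**Definition.** A network is *opaque* if it has only one possible signal. It is *greedy* if all satisfiable evidence has a most probable explanation whose profile is at least the profile of every explanation.

Networks in DLDiet are opaque, and opaque networks are greedy. The next lemma shows that evidence can inspect joins of signals.

**Lemma 1.** *Let $y_1,\dots,y_k$ be distinct individuals, $e$ a set of roles, $c\in L$, and*
$$w=c\vee\mathrm{sig}_e(y_1)\vee\dots\vee\mathrm{sig}_e(y_k).$$
*For each test $\tau$, we can add a bounded number of individuals and fix all new ground roots so that the old atoms are unaffected and a new atom equals $\tau(w)$. Hence evidence can impose $w=a$, for any $a\in L$, while shifting all costs by a constant.*

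*Proof.* Add an individual that points to each $y_i$ with the roles $e$, and give it the subtrees of a tree for $c$. Then follow the composition that defines $\tau$. For a union with $\rho$, give the current individual the subtrees of a tree for $\rho$. For a map $g(e',h,\cdot)$, set its unary roots to $h$ and add a new current individual that points to it with $e'$. At the end, set the unary roots to $h'$ and read the relation. All other new role atoms are false, so no old individual points to a new one. Observing one such atom for every test determines $w$. $\square$

In particular, taking $k=1$ and $c=a$ imposes $\mathrm{sig}_e(y_1)\le a$.

## 3 Complexity Results

### 3.1 Overview

The results of this section are summarized below. Membership in each row is decidable, and #P-hardness is under Turing reductions.

| Network | DMPE | DMAP |
|---|---|---|
| opaque | in P | in P |
| greedy, not opaque | in P | #P-hard |
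| not greedy | NP-complete | #P-hard |

The closest earlier results are Theorems 8 and 9 of [17], and the study of marginal inference by Cozman and Mauá [8]. Both classify languages. Dichotomies for individual models are known for probabilistic database queries [10] and for ontologies [16], and most probable explanations of database queries are studied in [5]. To our knowledge, no such dichotomy was known for MPE in relational Bayesian networks, even for EL.

The classification of valued constraint languages [15] does not apply directly. Here constraints have unbounded arity, each individual carries exactly one factor of its own, and evidence cannot in general equate two signals. We do borrow the use of arc consistency for relations closed under a semilattice operation [14]. Inequality (3) below is a semilattice form of a condition from [6]. Our task is to show that there is no other tractable case unless P = NP.

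We also settle a question left open in [17]: MPE for a fixed EL network can be NP-complete with positive evidence only (Theorem 4).

### 3.2 MPE

**Theorem 1.** *If $\mathbb B$ is not greedy, then $\mathsf{DMPE}(\mathbb B)$ is NP-complete.*

*Proof.* Membership holds because a world can be guessed and evaluated. Fix a domain and evidence that violate greediness, and call them the *gadget*. Let $V$ be the set of profiles of its explanations, and $O\subseteq V$ the set of profiles of its most probable explanations. Put $c=\bigvee O$. Either some $v\in V$ has $v\not\le c$, or $c\notin O$.

We use disjoint copies of the gadget, with all roles between copies set to false. Applying Lemma 1 to each coordinate, we can prescribe the join of the profiles of several copies, with or without a constant.

*Case 1: some $v\in V$ has $v\not\le c$.* Let $a$ be minimal among the vectors $c\vee v$ for such $v$. We reduce from VERTEX COVER on graphs without isolated vertices. Take one copy per vertex $i$, with profile $v_i$, and impose $c\vee v_i\vee v_j=a$ for every edge $ij$.

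By minimality of $a$, each $c\vee v_i$ is then $c$ or $a$, and the constraints say that the vertices of the second type form a cover. The cheapest explanation of the first type is optimal for the gadget. The cheapest one of the second type costs some fixed $w>0$ more. The least total cost is therefore a known constant plus $w$ times the size of a minimum cover.

*Case 2: $c\notin O$.* Let $a$ be minimal among the joins of nonempty subsets of $O$ that lie outside $O$. Let $v^1,\dots,v^k$ be the maximal elements of $\{v\in O:v\le a\}$. Their join is $a$, so $k\ge2$. The join of any two of them lies outside $O$, and hence equals $a$. The following problem is NP-complete for each fixed $k\ge2$ [12]:

> **Input:** A hypergraph with edges of size two or three and no isolated vertices.
> **Question:** Can its vertices be given $k$ colors so that no edge is monochromatic?

Take one copy per vertex, and require the profiles on each edge to have join $a$. A proper coloring gives an explanation in which every copy is optimal, by using $v^r$ for color $r$. Conversely, given such an explanation, color each vertex with some $r$ such that its profile is at most $v^r$. A monochromatic edge would have join at most $v^r<a$, so there is none. One probability threshold decides whether all copies can be optimal. $\square$

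To treat greedy networks we need a local description. Fix evidence on the unary atoms of one individual and on its roles toward $k$ neighbors. For possible signals $v_0,\dots,v_k$, let $f(v_0,\dots,v_k)$ be the least cost of a choice $(h,e_1,\dots,e_k)$ such that, with

$$\sigma=(v_1)_{e_1}\vee\dots\vee(v_k)_{e_k},$$

this evidence holds and $(h,\sigma)$ has signal $v_0$. The value is $\infty$ if there is no such choice, or if some argument is not a possible signal. We call $f$ a *local function*.

In an instance, each individual $x$ has a local function $f_x$, with all individuals, including $x$, as neighbors. The least cost of an explanation with profile $v$ is $\sum_x f_x(v_x,v)$. Indeed, every explanation supplies admissible choices. Conversely, admissible choices define a world, and their values $\sigma$ solve (2) over $L$, so they are the true ones.

**Lemma 2.** *A network is greedy if and only if every local function satisfies*

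$$f(u\vee v)\le f(u)\quad\text{whenever } f(u),f(v)<\infty . \tag{3}$$

*Proof.* Suppose (3) holds. Summing it over individuals shows that the join of all feasible profiles is feasible and costs no more than any of them. So the network is greedy.

Conversely, suppose the network is greedy and $f(u),f(v)<\infty$. Create neighbors $y_1,\dots,y_k$. Give each a private pool of individuals, without internal evidence, large enough to let $y_i$ have any possible signal. Add $R$ individuals that each carry the evidence defining $f$. Set all remaining role atoms to false. Using Lemma 1, bound the signal of $y_i$ above by $u_i\vee v_i$, and each of the $R$ other signals by $u_0\vee v_0$.

Both $u$ and $v$ are realized by explanations. By greediness, some most probable explanation realizes exactly $u\vee v$ at all $R$ individuals. Hence $Rf(u\vee v)\le Rf(u)+C$, where $C$ bounds the cost of the pools and does not depend on $R$. Letting $R$ grow gives (3). $\square$

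**Theorem 2.** *If $\mathbb B$ is greedy, then a most probable explanation can be found in polynomial time.*

*Proof.* Keep for each individual $y$ a set $D_y$, initially containing all possible signals. Call a tuple of arguments of $f_x$ *supported* if its cost is finite and each coordinate lies in the corresponding set. Repeatedly delete a signal from $D_y$ if, at some coordinate corresponding to $y$, it appears in no supported tuple of some $f_x$.

Each such check takes polynomial time: scan the neighbors, keep the set of reachable values of $\sigma\in L$, and finally try every $h$. No signal used by an explanation is ever deleted. If a set becomes empty, there is no explanation.

Otherwise put $v^*_y=\bigvee D_y$. For each $x$, the join of all supported tuples of $f_x$ is $(v^*_x,v^*)$. By (3), this tuple costs no more than any supported tuple. Thus $v^*$ is an optimal profile. The same scan, now keeping the least cost for each $\sigma$, finds an optimal choice for each individual. $\square$

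**Theorem 3.** *Greediness and opacity are decidable.*

*Proof.* Opacity can be read from $L$ and $g$. For greediness it suffices to compute a bound on the number of neighbors in a smallest violation of (3).

Let $u,v$ violate (3). Take an optimal choice $(h,e_1,\dots,e_k)$ for $u$ and an admissible choice $(h',e'_1,\dots,e'_k)$ for $v$. Mark at most $2|L|$ neighbors that already produce the two values of $\sigma$.

For each unmarked $i$, add evidence that all roles outside $e_i$ are false. This preserves $f(u)$ and cannot lower $f(u\vee v)$. It keeps $f(v)$ finite, because $e_i\cap e'_i$ can replace $e'_i$. Every role set now allowed for $i$ is a subset of $e_i$, and so could replace $e_i$ in the choice for $u$. By optimality, its *excess* cost over $e_i$ is nonnegative.

Let $C$ bound the cost of the unary roots together with $2|L|$ role sets. Let $w>0$ bound all positive excesses from below. Both bounds can be computed from the network. Group the unmarked neighbors by their evidence and by $(u_i,v_i)$.

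Suppose a group has more than $C/w+1$ members, and delete one. If the violation disappeared, the smaller function would have a choice for $u\vee v$ costing no more than the remainder of our choice for $u$. Its total excess would be at most $C$, so some remaining member of the group would have excess zero. Giving the deleted neighbor the same role set changes no join, and would remove the original violation. So the violation survives the deletion. The number of groups is bounded, which proves the claim. $\square$

**Example.** In network (1), the signal of $y$ is in effect $\mathsf s(y)$. If $\mathbb P(\mathsf s)<1/2$, one individual with no evidence violates greediness. If $\mathbb P(\mathsf r)>1/2$, many individuals $x$ with $\mathsf t(x)=0$ and $\mathsf r(x,y)$ unobserved make $\mathsf s(y)=1$ feasible but suboptimal.

In the remaining case, take a most probable explanation. Switch off the unobserved roles leaving individuals with evidence $\mathsf t(x)=0$, and then switch on every $\mathsf s(y)$ that the evidence permits. No probability is lost, so the network is greedy.

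**Theorem 4.** *For network (1) with $\mathbb P(\mathsf r)=\mathbb P(\mathsf s)=1/4$, MPE is NP-complete with positive evidence only.*

*Proof.* Given a graph, take its vertices and edges as the domain. Observe $\mathsf t(a)=1$ for each edge $a$, and $\mathsf r(a,v)=1$ for each endpoint $v$ of $a$. Each additional true root divides the probability by three. A vertex cover of size $k$ gives an explanation with $k$ additional true roots.

Conversely, given such an explanation, select the vertices where $\mathsf s$ holds, and one endpoint of each edge $a$ that has an additional true atom $\mathsf r(a,y)$. This is a cover of size at most $k$. $\square$

### 3.3 MAP

A *disjunctive network with prior $p$* has independent roots, called *diseases*, each present with probability $p$. Its other nodes, called *findings*, are disjunctions of diseases.

**Lemma 3.** *If $\mathbb B$ is not opaque, there is a rational $p\in(0,1)$ with the following property. Any disjunctive network with prior $p$ can be reproduced, in polynomial time and up to negating nodes, by choosing a domain and fixing some ground roots of $\mathbb B$.*

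*Proof.* Take two worlds on the same domain in which an individual $y$ has different signals. Change one into the other, one root at a time. Some step changes a coordinate $\mathrm{sig}_e(y)$ between values $b$ and $b'$, named so that $b'\not\le b$. Fix all other roots, and call this root present when it yields $b'$.

Use one copy of this structure per disease. The join of $b$ with the coordinates of several copies is $b$ if no disease is present, and $b\vee b'\ne b$ otherwise. Some test separates these two values, and Lemma 1 supplies the finding. $\square$

**Theorem 5.** *$\mathsf{DMAP}(\mathbb B)$ is in P if $\mathbb B$ is opaque, and #P-hard under Turing reductions otherwise.*

*Proof.* If $\mathbb B$ is opaque, the atoms at $x$ depend only on $h(x)$ and the roles leaving $x$. The objective is then a product of separately maximized factors, one per individual.

The factor of $x$ depends only on the assigned unary atoms and on how many neighbors have each partial assignment of roles. There are polynomially many such count vectors, and a scan of the neighbors lists the attainable ones. For each, another scan computes the distribution of $\sigma(x)$, and hence the factor.

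If $\mathbb B$ is not opaque, Lemma 3 and binary search let us compute probabilities of evidence in disjunctive networks with prior $p$. Given a graph on $n$ vertices, create $j$ diseases per vertex. For each edge, observe as true all $j^2$ disjunctions of one disease from each endpoint. This evidence has probability $\sum_C z^{|C|}(1-z)^{n-|C|}$, where $z=p^j$ and $C$ ranges over vertex covers. Interpolating from $j=1,\dots,n+1$ and evaluating at $z=1/2$ counts the vertex covers, which is #P-hard [19]. $\square$

## 4 Going typical

We now let the model generate the findings. A *Noisy-OR network with parameters $(p,\theta,\ell)$* has independent diseases with prior $p$. A finding with $j$ present parents is negative with probability $(1-\ell)(1-\theta)^j$, independently of the other findings given the diseases. Disjunctive networks have $\theta=1$ and $\ell=0$. All parameters are rational constants, and *efficient* means probabilistic polynomial time.

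We use the decisional form of *learning parity with noise* [4], with linearly many samples.

**LPN assumption.** Fix any $\mu\in(0,1/2)$ and positive integer $c$. Let $A\in\mathbb F_2^{cn\times n}$ and $s\in\mathbb F_2^n$ be uniform, and let $\xi$ have independent Bernoulli$(\mu)$ entries. Every efficient algorithm has advantage $o(1)$ in distinguishing $(A,As+\xi)$ from $A$ paired with an independent uniform vector.

In the next two theorems, probabilities are over the generated network and a sample from it. Algorithms see the network and all its findings. The bounds hold for all sufficiently large values of a size parameter $n$, given in unary.

**Theorem 6.** *Assume LPN, and fix $p,\theta\in(0,1)$, $\ell\in[0,1)$ and $\varepsilon>0$. There are a constant $\Delta$ and an efficient generator of Noisy-OR networks with these parameters, all degrees at most $\Delta$, and a distinguished disease $Q$, such that:*

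1. *the MAP value of $Q$ is correct with probability at least $1-\varepsilon$;*
2. *every efficient prediction of $Q$ is correct with probability at most $\max(p,1-p)+\varepsilon$.*

**Theorem 7.** *Assume LPN, and fix $p\in(0,1)$. There are a constant $\Delta$ and an efficient generator of disjunctive networks with prior $p$, all degrees at most $\Delta$, and a distinguished disease $Q$, such that every efficient estimate of the posterior probability of $Q$ has mean absolute error at least $p^2(1-p)/40$.*

By Lemma 3, the hardness in Theorem 7 transfers to every fixed network that is not opaque. Some ground roots are set as a known context, and the others are drawn from the model. For network (1), the context is just the relation $\mathsf r$.

Approximate inference has long been known to be hard in the worst case [9]. Typical-case hardness is also known for models that can evaluate a one-way function, such as diffusion models [20]. For disjunctions, the closest work we know gives lower bounds against low-degree polynomials in group testing, with growing degrees and vanishing priors [7].

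Our proof makes a constant-size group of findings reveal a parity of hidden bits. With small constant probability the group gives a wrong answer or exposes the bits, so we first build a system that tolerates both faults. The degree reduction follows Applebaum, Ishai and Kushilevitz [3]. Pairwise masks come from private circuits [21], and recursive protection from fault-tolerant and leakage-resilient computation [1; 2]. We also use the ideas of summing through anonymous messages [13] and of treating small statistical leakage as rare complete leakage [11]. Everything we need from these ideas is proved below.

### 4.1 Parities that tolerate faults

A *system* consists of *bits* and *checks*. A check is a set of bits, and its value is their sum modulo two. Bits are *coins* or *sources*. Each source lies in a single check, its *probe*, together with exactly one coin. The other checks are *inner*. A system is *cubic* if each check has at most three bits and each bit lies in one to three checks.

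An assignment to the bits is *null* if every check has value zero. It *avoids* a set $F$ of checks if all bits of these checks are zero. A *reading* gives an alleged value to every check. It is *valid outside $F$*, for source values $u$, if some assignment with these source values agrees with it outside $F$. A random set of checks is *$\delta$-sparse* if it contains any $k$ given checks with probability at most $\delta^k$.

**Lemma 4.** *For every $\gamma>0$ there is $\delta>0$ with the following property. From a matrix $A$ with rows $a_0,\dots,a_m\in\mathbb F_2^n$, $m\ge1$, we can build in polynomial time a cubic system with sources $u_0,\dots,u_m$, and a polynomial-time map from sets $F$ of checks to sets $J\subseteq\{0,\dots,m\}$. If $F$ is $\delta$-sparse, then $\mathbb P(i\in J)\le\gamma$ for each $i$, and with probability at least $1-\gamma$ both of the following hold.*

*(a) Whenever $As$ vanishes on $J$, some null assignment avoiding $F$ has source values $As$.*

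*(b) A rule that does not know $F$ turns any reading valid outside $F$ for $u$ into a vector that agrees outside $J$ with $u+As^*$, for some $s^*$.*

*Moreover, $J$ depends only on the checks of $F$ in a subsystem that contains all bits of its checks and does not depend on the entries of $A$.*

*Proof.* Two operations reduce degrees.

- To *stretch* a coin, replace it by a path of coins, with a two-bit check between consecutive ones. Move each old incidence to its own coin. By adding path checks, any old check can be expressed in terms of the first coin of the path.
- To *chain* a check $\{x_1,\dots,x_d\}$, $d\ge2$, replace it by $\{x_1,w_1\},\{w_1,x_2,w_2\},\dots,\{w_{d-1},x_d\}$, with new coins $w_i$. These checks sum to the old one. A null assignment extends by partial sums.

Start with coins $s_j$ and $b_i$, inner checks $b_i+\langle a_i,s\rangle$, and probes $\{b_i,u_i\}$. Stretch each $s_j$ to $m+1$ coins and chain the long checks. In this *top system*, each $s$ gives a null assignment with $b=u=As$. Also, each $u_i+\langle a_i,s\rangle$ is the sum of probe $i$ and some inner checks, where $s$ is read from the first coins of the paths.

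We now alternate two steps, *copying* and *sharing*. Each turns an *upper* cubic system into a *lower* one with the same sources. It gives each upper check a *neighborhood* of inner lower checks.

Checks may carry two marks, *exposed* and *wrong*, which pass upward. An upper probe gets a mark if its lower probe, or any check in its neighborhood, has it. An inner upper check gets a mark if at least the following number of checks in its neighborhood have it:

| Step | exposed | wrong |
|---|---|---|
| copying | 1 | 18 |
| sharing | 18 | 1 |

We verify two properties for each step.

- **(N)** An upper null assignment that avoids the exposed checks yields such a lower assignment, with the same source values.
- **(R)** A fixed rule turns a lower reading valid outside the wrong checks into such an upper reading, for the same source values.

*Copying.* Replace each coin $x$ by copies $x^1,\dots,x^{360}$, with a *pair check* on every two copies. Replace each inner check by 360 checks, the $i$th using the $i$th copies. Probes use the first copy. Stretch every copy to 362 coins. The neighborhood of a check consists of the path and pair checks of its coins and, if it is inner, its own 360 copies.

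For (N), give the value of $x$ to every coin that replaces it. If a path or pair check of $x$ is exposed, so is every upper check containing $x$, and hence $x=0$. If a copy of a check is exposed, so is that check, and its bits are zero. The same holds for probes.

For (R), use the path checks to express the reading in terms of the first coin of each copy. For a coin $x$, this gives alleged differences $d_{ij}$ between copies. Choose, by a fixed rule, a largest set $T$ of indices and offsets $o_i$ such that $d_{ij}=o_i+o_j$ on $T$. Put $o_i=0$ outside $T$. Add to each copy of a check the offsets of its coins, and take the majority of the results. For a probe, add $o_1$.

To justify this rule, fix an assignment witnessing validity of the lower reading. Call a copy *clean* if none of its path or pair checks is wrong. If $k$ path or pair checks of $x$ are wrong, at most $2k$ copies are not clean. The clean copies are a candidate for $T$, so $T$ misses at most $2k$ indices. On the clean indices in $T$, the value $x^i+o_i$ is constant. Take it as the upper value of $x$, choosing arbitrarily if there is no such index.

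For an inner check that is not wrong, at most $4\cdot17<180$ votes are then incorrect. For a probe that is not wrong, all copies of its coin are clean and lie in $T$. This proves (R).

*Sharing.* Replace each coin $x$ by shares $x^1,\dots,x^{360}$. For each inner check $C$, add a coin $z_{ij}=z_{ji}$ for every pair of distinct indices, and replace $C$ by the 360 *layers*

$$\sum_{x\in C}x^i+\sum_{j\ne i}z_{ij}.$$

Replace a probe $\{x,u\}$ by a probe $\{x^\circ,u\}$ and a check $x^\circ+\sum_i x^i$, with a new coin $x^\circ$. Chain the layers and these long checks. The neighborhood of a check consists of its chains.

For (R), give $x$ the value $\sum_i x^i$, and read each upper check as the sum of all checks that replace it.

For (N), if $x=0$, set all its shares to zero. If $x=1$, no upper check containing $x$ is exposed. So at most $3\cdot17$ indices belong to layers of these checks that contain an exposed check. Choose another index $i(x)$, and set only $x^{i(x)}$ to one.

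An inner check has either no coin equal to one or two such coins $x,y$. In the latter case set $z_{i(x)i(y)}=1$ if the indices differ. Set all other $z_{ij}$ to zero, put $x^\circ=x$, and extend along the chains. The result is null, and all bits in a layer containing an exposed check are zero. If a lower probe or its chain is exposed, then $x=u=0$, so those bits are zero as well.

*Probability of marks.* Neighborhoods have size at most an absolute constant $D$, and each lower check lies in at most three of them. Suppose the inner lower checks with a given mark are $\delta$-sparse. To mark $j$ given inner upper checks at threshold $k$ requires at least $kj/3$ marked lower checks, chosen in at most $2^{Dj}$ ways. So the marked inner upper checks are $2^D\delta^{k/3}$-sparse.

For either mark, a round of both steps therefore changes the sparsity parameter from $\delta$ to at most $K\delta^2$, where $K=2^{7D}$. Give both marks to the checks of $F$ in the bottom system. After $r$ rounds upward, the parameter is at most $\delta_r=(K\delta)^{2^r}/K$. Halfway through the next round it is at most $2^D\delta_r^{1/3}$.

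Take $K\delta\le1/2$. After $O(\log\log(mn/\gamma))$ rounds, with probability at least $1-\gamma$ no inner check of the top system is marked. The size grows by a polylogarithmic factor. Let $J$ index the marked top probes. A union bound over all levels gives

$$\mathbb P(i\in J)=O\Big(\sum_{r\ge0}\delta_r^{1/3}\Big),$$

which is at most $\gamma$ for small $\delta$. Properties (a) and (b) follow by iterating (N) and (R).

Finally, consider the bits and checks descended from the coins $b_i$, the sources and the probes. At every level, this subsystem contains all bits of its checks, and their neighborhoods lie in its next level. So it determines $J$. Building it in a fixed order, with a number of rounds depending only on $m,n,\gamma$, makes it independent of $A$. $\square$

### 4.2 From parities to findings

**Lemma 5.** *Fix $\delta>0$ and parameters as in Theorem 6 or 7. Every cubic system can be converted in polynomial time into a network with these parameters and degrees bounded by a constant. Its sources become independent random bits. For $\theta<1$ they are diseases. For $\theta=1$ they are parities of auxiliary Poisson counts with a common mean in $[0.1,0.11]$. Given the sources, the findings can be generated as follows.*

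1. *Draw uniform coins and, independently of all bits, independent faults at bits and checks, with fixed probabilities. The set $F$ of checks that are faulty or contain a faulty bit is $\delta$-sparse.*
2. *Draw the findings using only the faults, the values of the checks, and the bits of the checks in $F$.*

*This procedure is efficient up to negligible error. A fixed rule recovers from the findings the value of every check outside $F$.*

*Proof.* We give the bits independent nonnegative integer *counts* $N_b$. The parity of a source's count is the source itself. Each check gets an observable *view*. Given the counts, the views are independent, and the view of $C$ has a law $K_j$ that depends only on $j=\sum_{b\in C}N_b$. For any $\eta>0$, we arrange the following for some integer $B$, with $\eta'=\eta/(3B+2)$:

- (i) $|\mathbb E(-1)^{N_b}|\le\eta$ for each coin.
- (ii) Given either parity, $N_b\le B$ with probability at least $1-\eta$.
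- (iii) For $j\le3B$, the law $K_j$ is within $\eta'$ of $K_{j\bmod2}$ in total variation, and a fixed rule reads $j\bmod 2$ from the view with error at most $\eta'$.

*Case $\theta<1$.* A coin is a group of $B$ diseases, and a source is one disease. Counts are numbers of present diseases. Then (ii) is immediate, and (i) holds once $|1-2p|^B\le\eta$.

Give each check three more groups of $H$ diseases, with counts $W_1,W_2,W_3$. Its view consists of $R$ findings on each of three parent sets, whose counts are

$$j+W_1+W_2,\qquad W_1+W_3,\qquad W_2+W_3 .$$

The sum of these counts has the parity of $j$. They are unchanged when $(j,W_1,W_2,W_3)$ is shifted by $(2,-1,-1,1)$. Shifting a binomial variable by one changes its law by $O(H^{-1/2})$, so a large $H$ gives the first part of (iii). The probability of a negative finding strictly decreases with the count. So a large $R$, chosen after $H$, recovers the three counts with error at most $\eta'$.

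*Case $\theta=1$.* A *block* is a group of $G$ diseases, and it is *on* if all are present. A *cell* is a disjunction of $k$ blocks. We represent it by the $G^k$ findings that take one disease from each block. These are all positive exactly when the cell is positive. If the cell is negative, they depend only on blocks known to be off, whose diseases can be sampled from their conditional law. So observing findings is equivalent to observing cells.

We may regard each block as receiving a Poisson number of points, with mean $-\ln(1-p^G)$, and being on when it receives at least one.

Give each check $M$ cells, which form its view. For each bit, and each way of choosing one cell in each of its checks, create equally many blocks that feed the chosen cells. Let $N_b$ be the total number of points in these blocks. For each check, and each ordered pair of its cells, create equally many blocks that feed that pair. Let $W$ be their total number of points.

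Given the counts, the positive cells of a check are those hit by $j+2W$ uniform draws, independently across checks. Let the means lie in $[0.1,0.11]$ for sources, in $[\Lambda,2\Lambda]$ for coins, and in $[\Lambda',2\Lambda']$ for $W$.

A large $\Lambda$ gives (i), and then a large $B$ gives (ii). Shifting $W$ by one changes its law by $O(\Lambda'^{-1/2})$, so a large $\Lambda'$ gives the first part of (iii). A large $M$ makes repeated draws unlikely, so the number of positive cells reveals the parity of $j$. Finally, a large $G$ makes the mean of a block small enough to meet all three ranges.

*Faults.* For a parity $x$, take the pointwise minimum of the laws $K_j$ with $j\le3B$ and $j\equiv x$. Restrict it to the views that the rule reads as $x$. By (iii), its mass is at least $1-\eta$. Its normalization $K'_x$ therefore satisfies $K_j\ge(1-\eta)K'_x$ for all these $j$.

Make each bit faulty with probability $2\eta$. If it is not faulty, draw $N_b$ conditioned on being at most $B$ and having the parity of the bit. Otherwise draw it from the residual law. By (i) and (ii), that residual can be chosen so that $N_b$ has its correct distribution, and so that a source still equals the parity of its count.

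Make each check faulty with probability $\eta$. If it contains a faulty bit, draw its view from $K_j$. If only the check is faulty, draw from $(K_j-(1-\eta)K'_x)/\eta$, where $x$ is its value. Otherwise draw from $K'_x$. This gives the correct joint law, uses counts only for checks in $F$, and makes the rule correct outside $F$. The laws involved are fixed finite or Poisson-tailed distributions, or direct simulations of a check, so sampling is efficient.

Any $k$ checks include at least $k/7$ that pairwise share no bit. These belong to $F$ independently, each with probability at most $7\eta$. It remains to choose $(7\eta)^{1/7}\le\delta$. $\square$

### 4.3 Hardness

*Proof of Theorem 6.* We treat both cases of Lemma 5, and prove the two bounds for the source $u_0$, with $q_0=\mathbb P(u_0=1)$ in place of $p$. For $\theta<1$, this source is the disease $Q$.

Choose $A$ uniformly with $m=cn$, and apply Lemmas 4 and 5. The constants $c$ and $\gamma$ are fixed below.

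If $\theta<1$, give each source $u_i$ with $i\ge1$ one more finding, whose parents are $u_i$ and a fresh disease. The two outcomes of this finding give two distinct posteriors for $u_i$, both in $(0,1)$. Condition on these extra findings.

In both cases, the sources $u_1,\dots,u_m$ are now independent Bernoulli$(q_i)$ bits with known $q_i\in[\mu,1-\mu]$, for a constant $\mu\in(0,1/2)$. There are also a constant $\beta>0$ and a value $q$, with $|q-1/2|\ge4\beta$, such that the events $q_i=q$ are independent and have constant positive probability. The constants $\mu,\beta$ and this probability do not depend on $\delta$.

Choose $c$ so that $I=\{i\ge1:q_i=q\}$ has size at least $n/\beta^2$ with probability $1-o(1)$. Put $\gamma=\varepsilon/(18c)$. By Lemma 4 and Markov's inequality, except with probability $\varepsilon/3$, properties (a) and (b) hold, $0\notin J$, and $|J|\le n/2$.

*The findings determine $u_0$.* Assume $q<1/2$; otherwise complement the entries in $I$. With probability $1-o(1)$, the vector $u$ has weight at most $(q+\beta)|I|$ on $I$. For $s\ne0$, the vector $u+As$ is uniform on $I$. By Hoeffding's inequality, except with probability $2^ne^{-2n}$, all these vectors have weight at least $(q+3\beta)|I|$ there.

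By (b), the findings give $u+As^*$ up to errors in $J$. Since $|J|<\beta|I|$, the nearest vector of the form $As$ on $I$ identifies $s^*$. Coordinate zero then gives $u_0$. The MAP rule is at least as accurate as this rule, which proves the first bound.

*No efficient algorithm finds $u_0$.* By the last statement of Lemma 4, we can sample the faults that determine $J$ before choosing $A$. Suppose $0\notin J$ and $|J|\le n/2$, and sample $a_0$ and the rows indexed by $J$. With probability $1-o(1)$, the row $a_0$ is outside the span of those rows.

Choose $v$ orthogonal to the rows in $J$ with $\langle a_0,v\rangle=1$. Choose also a subspace $S$ of dimension $\lfloor n/3\rfloor$ orthogonal to those rows and to $a_0$. For uniform $s\in S$, put

$$u'=u+A(s+u_0v).$$

When (a) holds, some null assignment avoiding $F$ has source values $u'-u$. Adding it to the bits keeps the coins uniform, and changes neither the check values nor the bits of checks in $F$. So the procedure of Lemma 5 has the same output law on $u'$ as on $u$.

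Now $u'_0=0$, and $u'_i=u_i$ for $i\in J$. For every other $i$,

$$u'_i=\big(\langle a_i,s\rangle+u_i\big)+u_0\langle a_i,v\rangle .$$

The terms in parentheses can be produced from LPN samples with secret in $S$. Extend each sample's row uniformly from $S$ to $\mathbb F_2^n$, and add independent Bernoulli$\big((q_i-\mu)/(1-2\mu)\big)$ noise to its label.

A distinguisher can thus choose $u_0$, form $u'$, generate the findings, and test a proposed predictor. If the labels are uniform, the network and findings are independent of $u_0$, so the predictor succeeds with probability at most $\max(q_0,1-q_0)$. By LPN, and allowing for the exceptional events, its true success probability exceeds this by at most $2\varepsilon/3+o(1)$. $\square$

*Proof of Theorem 7.* Use the preceding construction with $\theta=1$ and $\varepsilon=0.01$. Here $q_0=(1-e^{-2\lambda})/2>0.09$, where $\lambda\in[0.1,0.11]$. So every efficient prediction of $u_0$ errs with probability greater than $0.08$.

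Let $Y$ be the disjunction of the blocks of $u_0$. Then $\mathbb P(Y\ne u_0)\le\lambda^2/2<0.007$. Add a fresh disease $Q$ and the cell $Q\vee Y$, treating $Q$ as a block of one disease. Let $y$ be the posterior of $Y$ given the old findings. Given those findings, the new cell is positive with probability at least $p$. In that event, the posterior of $Q$ is

$$\rho=\frac{p}{p+(1-p)y}\in[p,1].$$

As a function of $\rho$, the value $y$ has Lipschitz constant $1/(p(1-p))$.

Suppose an efficient estimator has mean error below $p^2(1-p)/40$. Run it with the new cell set to positive, and clip its output to $[p,1]$. This estimates $y$ with mean error below $1/40$.

Thresholding that estimate at $1/2$ predicts $Y$ with error at most $2/40$ above the optimum, and the optimum is at most $0.01+0.007$. The resulting prediction of $u_0$ errs with probability at most $0.074$, a contradiction. $\square$

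## 5 Conclusion

For fixed $\mathsf{ALC}^{\cap}$ networks with probabilities in $(0,1)$, the role of disjunction can be stated exactly. MAP is hard as soon as an existential quantifier can observably distinguish two individuals. MPE is hard as soon as some evidence forces a trade-off, either among signals or between signals and probability. Otherwise each problem is polynomial. Under LPN, the networks that are hard for MAP also have posteriors that are hard to estimate on typical findings, in a suitable context.

The classification does not cover inverse roles or number restrictions, and it does not locate the hard MAP problems more precisely within $\mathsf{NP}^{\mathsf{PP}}$. Our typical-case networks have specially designed graphs and very large constant degree. The smallest degree that suffices remains open, as does the typical-case complexity of MPE at fixed parameters.
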